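\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\1}{\mathbf 1}
\newcommand{\bj}{\mathbf j}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{The Critical Stepsize of Pinkhorn\\ with $m$ Marginals Is $1/(m-1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the stepsizes for which Pinkhorn, the full-gradient counterpart of the Sinkhorn algorithm, converges on every input. With $m$ marginals, relative smoothness certifies stepsizes up to $1/m$, the exponent of generalized iterative scaling, while linearization at the solution allows anything below $2/m$. The true threshold is $1/(m-1)$. More generally, for $m\ge3$ and one stepsize per marginal, the method always converges if and only if every $m-1$ of the stepsizes sum to at most one. In this region we obtain a dimension-free rate from a new Lyapunov function, even though the objective may increase. Everywhere else in the region of local stability, we construct strictly positive problems on which the iterates are periodic.
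\end{abstract}

\section{Introduction}
Let $I_1,\dotsc,I_m$ be finite sets and let $p_i$ be a positive probability vector on $I_i$. For a tensor $X$ indexed by cells $\bj=(j_1,\dotsc,j_m)\in I_1\times\dotsb\times I_m$, denote its $i$-th marginal by $A_iX$. Entropy-regularized multimarginal optimal transport~\cite{cuturi,benamou} with cost $C$ and regularization $\gamma>0$ is the problem
\begin{align}
	\min_{X\ge0}\ \KL(X||X^0)\quad\text{s.t.}\quad A_iX=p_i,\quad i=1,\dotsc,m, \label{eq:pb}
\end{align}
where $X^0\eqdef\exp(-C/\gamma)$ and $\KL(x||y)\eqdef\sum(x\log\frac xy-x+y)$. We write $X^*$ for its solution.

Mishchenko~\cite{mishchenko} observed that a Sinkhorn step is a mirror descent step on one term of the penalty
\begin{align}
	f(X)\eqdef\sum_{i=1}^m\KL(A_iX||p_i). \label{eq:penalty}
\end{align}
He gave the name Pinkhorn to mirror descent on the whole sum, and suggested using the penalty with more than two constraints. The function $f$ is $L$-smooth relative to the entropy with $L=m$, so for two marginals the general theory permits stepsizes $\eta\le1/2$. Yet Pinkhorn is stated in~\cite{mishchenko}, without analysis, for all $\eta\in(0,1)$.

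What does this interval become when there are more constraints? The obvious guess is that $(0,1)$ is the interval $(0,2/L)$ familiar from gradient descent, and the behaviour near $X^*$ supports it. A cautious guess is that two marginals are special and that in general nothing beyond $1/L$ is safe. We show that both guesses are wrong: the endpoint $1$ is the value of $1/(m-1)$ at $m=2$.

\subsection{Mirror descent and Pinkhorn}
We allow each marginal its own stepsize $\eta_i>0$, which amounts to weighting the terms of~\eqref{eq:penalty}, and put $S\eqdef\sum_i\eta_i$. With the mirror map $\sum x(\log x-1)$, the iteration is
\begin{align}
	X^{k+1}_{\bj}=X^k_{\bj}\prod_{i=1}^m\left(\frac{p_i(j_i)}{(A_iX^k)(j_i)}\right)^{\eta_i}. \label{eq:pink}
\end{align}
For $\eta_i=1/m$ this is the generalized iterative scaling of Darroch and Ratcliff~\cite{darroch}, known in tomography as SMART~\cite{byrne}; the matrix case is studied in~\cite{knight}. For a common stepsize $\eta\le1/m$, relative smoothness gives $f(X^k)\le\KL(X^*||X^0)/(\eta k)$~\cite{bauschke,lu}. The analysis in~\cite{bauschke} admits longer steps when the Bregman divergence has a positive symmetry coefficient, but for the entropy that coefficient is zero.

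A tensor with a single entry shows the difficulty. In that case
\begin{align}
	\log X^{k+1}=(1-S)\log X^k. \label{eq:scalar}
\end{align}
If $S>1$ and $X^0$ is small, one step increases both $f(X)$ and $\KL(X^*||X)$ by an arbitrarily large factor, so neither of the usual Lyapunov functions is available. If $S\ge2$ and $X^0\ne1$, the iterates do not converge.

Near the solution, $S<2$ is the only restriction. Indeed, $\log(X^k/X^*)$ stays in the space of sums $\sum_iu_i(j_i)$. On this space the derivative of~\eqref{eq:pink} at zero is $\mathrm{Id}-\sum_i\eta_i\mathbb E_i$, where $\mathbb E_i$ is the conditional expectation given $j_i$ under $X^*$. The $\mathbb E_i$ are orthogonal projections whose ranges span the space, so the spectrum lies in $[1-S,1)$.

For $m=2$ and positive $X^0$, convergence for all $\eta\in(0,1)$ can be deduced from classical results on damped iterations of maps that are nonexpansive in the maximum norm~\cite{tseng}, and we do not regard that case as new. Nonexpansiveness is lost when $m\ge3$, and there we know of no guarantee for all inputs beyond $S\le1$ and no counterexample with $S<2$. The multimarginal rates in~\cite{carlier,kostic,eckstein} concern sequential or greedy exact projections. Long steps for the sequential method with two marginals are studied in~\cite{thibault,lehmann}, where global convergence relies on a safeguard or on a range that depends on the cost. Periodic counterexamples for a different matrix scaling iteration appear in~\cite{bdrs}.

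\subsection{Bregman projections}
For the convergence results we let $X^0$ have zero entries, provided that~\eqref{eq:pb} is \emph{feasible}, meaning that its value is finite. Logarithms of tensors are then taken on the support of $X^0$. The Sinkhorn step for the $i$-th marginal is the Bregman projection
\begin{align*}
	(\Pi_iX)_{\bj}\eqdef X_{\bj}\,\frac{p_i(j_i)}{(A_iX)(j_i)}.
\end{align*}
We will measure the distance to the solution only after such a step, through
\begin{align*}
	E_i(X)\eqdef\KL(X^*||\Pi_iX).
\end{align*}
The following facts are standard. The first is the Pythagorean identity of Csisz\'ar~\cite{csiszar}.
\begin{lemma}\label{lem:basic}
	On tensors with the same support as $X^0$,
	\begin{enumerate}[(a)]
		\item $E_i(X)=\KL(X^*||X)-\KL(p_i||A_iX)$;
		\item $E_i(X)$ is unchanged if $X$ is multiplied by a positive function of $j_i$;
		\item $E_i(X)$ is a convex function of $\log X$.
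	\end{enumerate}
\end{lemma}
\begin{proof}
	Both $X^*$ and $\Pi_iX$ have $i$-th marginal $p_i$, so
	\begin{align*}
		E_i(X)=\langle X^*,\log X^*-\log X\rangle+\langle p_i,\log A_iX-\log p_i\rangle.
	\end{align*}
	This gives (a) and (b). It also gives (c), as each entry of $\log A_iX$ is a log-sum-exp of entries of $\log X$.
\end{proof}

\section{Our results}
Call the stepsizes \emph{safe} if the sequence~\eqref{eq:pink} converges for all finite sets $I_i$, all positive probability vectors $p_i$ and all positive tensors $X^0$.
\begin{theorem}\label{thm:main}
	For $m\ge3$,
	\begin{align*}
		\boxed{\ (\eta_1,\dotsc,\eta_m)\text{ is safe}\quad\Longleftrightarrow\quad\sum_{i=1}^m\eta_i-\min_i\eta_i\le1.\ }
	\end{align*}
	In particular, a common stepsize $\eta$ is safe if and only if $\eta\le1/(m-1)$. For $m=2$, a common stepsize is safe if and only if $\eta<1$. In all these safe cases the limit is $X^*$.
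\end{theorem}
\begin{proof}
	For $m\ge3$ the condition implies $S\le m/(m-1)<2$, so sufficiency follows from Theorem~\ref{thm:conv} below, which also covers $m=2$. Necessity follows from~\eqref{eq:scalar} when $S\ge2$ and from Theorem~\ref{thm:cycle} when $S<2$.
\end{proof}

\subsection{Convergence up to the threshold}
When $S\le1$, a Pinkhorn step is a geometric mean of $X$ and its $m$ projections. One can then apply Jensen's inequality, as is customary for parallel block minimization~\cite{ferris}. Our observation is that $E_i$ does not see the $i$-th update, so only $m-1$ projections have to be averaged at a time.
\begin{lemma}\label{lem:descent}
	Let $X^+$ be the result of one step~\eqref{eq:pink} from $X$. If $S-\eta_i\le1$, then
	\begin{align}
		E_i(X^+)\le E_i(X)+\sum_{l\ne i}\eta_l\Big(E_l(X)-E_i(X)-\KL(p_i||A_i\Pi_lX)\Big). \label{eq:descent}
	\end{align}
\end{lemma}
\begin{proof}
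	Up to adding a function of $j_i$, the tensor $\log X^+$ equals the convex combination
	\begin{align*}
		\Big(1-\sum_{l\ne i}\eta_l\Big)\log X+\sum_{l\ne i}\eta_l\log\Pi_lX.
	\end{align*}
	By parts (b) and (c) of Lemma~\ref{lem:basic}, $E_i(X^+)\le E_i(X)+\sum_{l\ne i}\eta_l(E_i(\Pi_lX)-E_i(X))$. By part (a), $E_i(\Pi_lX)=E_l(X)-\KL(p_i||A_i\Pi_lX)$.
\end{proof}

\begin{theorem}\label{thm:conv}
	Let $m\ge2$, let $X^0\ge0$ be such that~\eqref{eq:pb} is feasible, and assume $S-\min_i\eta_i\le1$. Then $\sum_i\eta_iE_i(X^k)$ is nonincreasing and
	\begin{align}
		\sum_{k=0}^\infty\sum_{i\ne l}\eta_i\eta_l\,\KL(p_i||A_i\Pi_lX^k)\le S\cdot\KL(X^*||X^0). \label{eq:sum}
	\end{align}
	Moreover, $\Pi_lX^k\to X^*$ for every $l$. If $S<2$, then $X^k\to X^*$.
\end{theorem}
\begin{proof}
	Multiply~\eqref{eq:descent} by $\eta_i$ and sum over $i$. The terms $\eta_i\eta_l(E_l-E_i)$ cancel in pairs, leaving
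	\begin{align}
		\sum_i\eta_iE_i(X^{k+1})\le\sum_i\eta_iE_i(X^k)-\sum_{i\ne l}\eta_i\eta_l\,\KL(p_i||A_i\Pi_lX^k). \label{eq:lyap}
	\end{align}
	Since $E_i\ge0$ and $E_i(X^0)\le\KL(X^*||X^0)$, telescoping proves~\eqref{eq:sum}.

	Fix $l$ and let $Z^k\eqdef\Pi_lX^k$. These tensors have total mass one, and by~\eqref{eq:sum} every limit point $Z$ has the required marginals. The tensor $\log(Z^k/X^0)$ has the form $\sum_iu_i(j_i)$, so $\KL(Y||X^0)-\KL(Y||Z^k)$ takes the same value at $Y=X^*$ and at $Y=Z$. By optimality of $X^*$, it follows that $\KL(X^*||Z^k)\le\KL(Z||Z^k)$. The right side tends to zero along a subsequence converging to $Z$. Hence $Z=X^*$ and $Z^k\to X^*$.

	Finally, let $g_i^k\eqdef\log(A_iX^k/p_i)$. Take a cell with $X^*_{\bj}>0$ and put $e^k\eqdef\log(X^k_{\bj}/X^*_{\bj})$. Convergence of $\Pi_iX^k$ gives $g_i^k(j_i)=e^k+o(1)$ for every $i$, whence $e^{k+1}=(1-S)e^k+o(1)$. If $S<2$, then $e^k\to0$ and $g_i^k(j_i)\to0$. Every element of $I_i$ occurs in such a cell because $p_i>0$. Thus $g_i^k\to0$, and $X^k$ has the same limit as $\Pi_iX^k$.
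\end{proof}

The first bound below is dimension-free. The second concerns the last iterate and combines~\eqref{eq:lyap} with an argument used for Sinkhorn in~\cite{dvurechensky}. We write $\osc$ for the maximum minus the minimum.
\begin{corollary}
	In the setting of Theorem~\ref{thm:conv}, let all stepsizes equal $\eta\le1/(m-1)$. For every $K\ge1$,
	\begin{align*}
		\min_{k<K,\ l\le m}\ \sum_{i=1}^m\KL(p_i||A_i\Pi_lX^k)\le\frac{\KL(X^*||X^0)}{\eta K}.
	\end{align*}
	If $X^0=\exp(-C/\gamma)$ is positive and $\rho\eqdef2\osc(C)/\gamma+\max_i\osc(\log p_i)$, then also
	\begin{align*}
		\frac1m\sum_{l=1}^m\KL(X^*||\Pi_lX^K)\le\frac{(m-1)\rho^2}{2\eta K}.
	\end{align*}
\end{corollary}
\begin{proof}
	The first bound follows from~\eqref{eq:sum} by averaging over the $mK$ pairs $(k,l)$.

	For the second, write $X^k_{\bj}=X^0_{\bj}\exp\sum_iu_i^k(j_i)$ with $u_i^0=0$. Then $u_i^{k+1}=(1-\eta)u_i^k+\eta(\log p_i-\varphi_i^k)$, where $\varphi_i^k\eqdef\log A_iX^k-u_i^k$ has oscillation at most $\osc(C)/\gamma$. Likewise, $X^*$ has potentials $u_i^*=\log p_i-\varphi_i^*$ with the same bound on $\varphi_i^*$. Therefore $\osc(u_i^*-u_i^k)\le\rho$. For $Z=\Pi_lX^k$,
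	\begin{align*}
		E_l(X^k)\le\langle X^*-Z,\log X^*-\log Z\rangle=\sum_{i\ne l}\langle p_i-A_iZ,u_i^*-u_i^k\rangle\le\frac\rho2\sum_{i\ne l}\|p_i-A_iZ\|_1.
	\end{align*}
	Let $d_k\eqdef\frac1m\sum_lE_l(X^k)$. We may assume $d_K>0$, so that $\rho>0$. The inequalities of Pinsker and Cauchy--Schwarz turn~\eqref{eq:lyap} into $d_{k+1}\le d_k-\frac{2\eta}{(m-1)\rho^2}d_k^2$. Thus $1/d_k$ grows by at least $\frac{2\eta}{(m-1)\rho^2}$ per step.
\end{proof}

We record two further consequences of the argument.
\begin{enumerate}
	\item The region $\{\eta\ge0:S-\min_i\eta_i\le1\}$ is the convex hull of zero, the $m$ coordinate vectors and $\frac1{m-1}\1$, as one sees by subtracting $(\min_i\eta_i)\1$ from $\eta$. The coordinate vectors are the Sinkhorn steps, so the region adds exactly one vertex to the classical simplex $S\le1$. By~\eqref{eq:descent}, $\max_iE_i$ does not increase under any sequence of steps from this region.
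	\item The proof of Theorem~\ref{thm:conv} uses only that each $A_i$ is a $0/1$ matrix with exactly one $1$ per column. It therefore also applies to overlapping marginals of a contingency table.
\end{enumerate}

\subsection{Periodic orbits beyond the threshold}
\begin{theorem}\label{thm:cycle}
	Let $m\ge3$, $S<2$ and $S-\min_i\eta_i>1$. There are finite sets $I_i$, positive probability vectors $p_i$ and a positive tensor $X^0$ for which the sequence~\eqref{eq:pink} is periodic and not constant.
\end{theorem}
The solution of such a problem is locally attracting, so the orbit has to be found far from it. We first build an orbit for the limit of~\eqref{eq:pink} in which log-sum-exp is replaced by the maximum, and then deform it into a true orbit. The passage between the two is the usual max-plus dequantization~\cite{litvinov}. From now on, the axes are ordered so that $\eta_m$ is the smallest stepsize.

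A \emph{signal} is a $T$-periodic sequence $h:\mathbb Z\to\R$, and $\bar h$ denotes its mean. Suppose that each $z\in I_i$ carries a signal $h_{i,z}$, which stands for the logarithm of the marginal at $z$. A \emph{path} on the cell $\bj$ is a sequence satisfying
\begin{align}
	x(s+1)=x(s)-\sum_{i=1}^m\eta_i\big(h_{i,j_i}(s)-\bar h_{i,j_i}\big). \label{eq:path}
\end{align}
It is $T$-periodic and is determined by its value at one time. The path is \emph{admissible} if $x(s)\le h_{i,j_i}(s)$ for all $i$ and $s$. When equality holds, we say that it \emph{touches} $(i,j_i,s)$. Times are identified modulo $T$.

\begin{lemma}\label{lem:design}
	Under the assumptions of Theorem~\ref{thm:cycle}, there are a period $T=2M$, finite sets $I_i$, signals that are not all constant, and a finite family of admissible paths with the following properties.
	\begin{enumerate}[(a)]
		\item Every triple $(i,z,s)$ is touched by exactly one path.
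		\item Each path $x$ has a time $t_x$ and is either \emph{short} or \emph{long}. A short path touches only at time $t_x$. A long path touches its first $m-1$ signals exactly at the times $t_x,\dotsc,t_x+M$, and its last signal exactly at time $t_x$.
	\end{enumerate}
\end{lemma}
The signals and paths are given explicitly in Appendix~\ref{app:design}.

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
	Take the family from Lemma~\ref{lem:design}. On every cell add one more path, with $t_x=0$, lying strictly below all the signals of that cell. These extra paths will make the tensor positive.

	Let $\xi=(\xi_{i,z})$ be any other collection of signals. For a path $x$, let $y_x[\xi]$ solve~\eqref{eq:path} on the same cell with $\xi$ in place of $h$ and with $y_x[\xi](t_x)=0$. It is linear in $\xi$. For $\lambda>0$ define
	\begin{align*}
		F_\lambda(\xi)_{i,z}(s)\eqdef\log\sum_{x:\ j_i=z}\exp\Big(\lambda\big(x(s)-h_{i,z}(s)\big)+y_x[\xi](s)\Big),
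	\end{align*}
	where the sum runs over the paths whose cell has $i$-th index $z$. By admissibility and (a), as $\lambda\to\infty$ the map $F_\lambda$ converges uniformly on bounded sets to the linear map
	\begin{align*}
		(F_\infty\xi)_{i,z}(s)=y_x[\xi](s),\qquad x\text{ the path touching }(i,z,s).
	\end{align*}

	We claim that $\mathrm{Id}-F_\infty$ is invertible. Suppose that $\xi=F_\infty\xi$. Then $\xi$ vanishes at every triple touched by a path at its own time $t_x$, and in particular on the whole last axis. It remains to consider the triples touched by a long path $x$, and we may take $t_x=0$. Two long paths cannot share an index on the first $m-1$ axes, since two windows of $M+1$ times must overlap. Hence the first $m-1$ signals $\xi_{i,j_i}$ of its cell all equal $y\eqdef y_x[\xi]$ on $\{0,\dotsc,M\}$ and vanish elsewhere. If $\mu$ is their common mean, \eqref{eq:path} gives
	\begin{align*}
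		y(s)=\mu\big(1-(1-S+\eta_m)^s\big),\qquad0\le s\le M.
	\end{align*}
	The factor multiplying $\mu$ lies in $[0,2)$. Since $2M\mu=\sum_{s=1}^My(s)$, we get $\mu=0$. Thus $\xi=0$, which proves the claim.

	For large $\lambda$, the continuous map $(\mathrm{Id}-F_\infty)^{-1}(F_\lambda-F_\infty)$ sends the ball $\|\xi\|_\infty\le1$ into itself. By Brouwer's theorem, some $\xi$ in this ball satisfies $\xi=F_\lambda(\xi)$. Put
	\begin{align*}
		X^s_{\bj}\eqdef\sum_{x\text{ on }\bj}\exp\big(\lambda x(s)+y_x[\xi](s)\big),\qquad p_i(z)\eqdef\exp\big(\lambda\bar h_{i,z}+\bar\xi_{i,z}\big).
	\end{align*}
	The fixed point equation says that $(A_iX^s)(z)=\exp(\lambda h_{i,z}(s)+\xi_{i,z}(s))$. Together with~\eqref{eq:path}, this shows that the positive periodic sequence $X^s$ obeys~\eqref{eq:pink}. For large $\lambda$ it is not constant, because some $h_{i,z}$ is not.

	To normalize, let $w_i\eqdef\sum_zp_i(z)$ and $w\eqdef\prod_iw_i^{\eta_i/S}$. Replacing $p_i$ by $p_i/w_i$ and $X^s$ by $X^s/w$ multiplies the product in~\eqref{eq:pink} by $\prod_i(w/w_i)^{\eta_i}=1$.
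\end{proof}

Requiring $C\ge0$ does not restore convergence. Multiplying $X^0$ by a scalar $t>0$ multiplies $X^k$ by $t^{(1-S)^k}$, so the iterates approach the same periodic orbit.

Our examples are very large, and we do not claim that their orbits are attracting. We leave open the threshold for tensors of a prescribed size, as well as the exact safe region for two marginals with unequal stepsizes.

\clearpage
\appendix
\part*{Supplementary Material}
\section{Full construction for Lemma~\ref{lem:design}}\label{app:design}
Write $\tau\eqdef\eta_m$ and $\sigma\eqdef S-\tau=1+\eps$. The assumptions give $\eps,\tau\in(0,1)$. Since $m\ge3$ and $\tau$ is the smallest stepsize,
\begin{align}
	\eta_l\le\sigma-\tau\qquad\text{for every }l<m. \label{eq:gain}
\end{align}

The construction rests on two effects. First, if $m-1$ marginals of a cell all have logarithm $-1$ and target $0$, the cell can jump from $-1$ to $\sigma-1=\eps>0$. Such overshoots will touch the signals on the last axis. Second, these signals have to counteract only one of the first $m-1$ axes at a time, and by~\eqref{eq:gain} they can do so with room to spare. We use that room to lower each of those marginals slowly to $-1$ again.

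\subsection{Parameters}
Set
\begin{gather*}
	H\eqdef\frac\eps2,\qquad c\eqdef\eps H,\qquad\kappa\eqdef\tau(H-c),\\
	\delta\eqdef\frac14\min\{\tau,H-c-\kappa\}>0,\qquad\theta\eqdef\frac{\tau^2\delta}8,\qquad J\eqdef\Big\lceil\frac2\theta\Big\rceil.
\end{gather*}
Note that $\eta_l+2\theta\le\sigma-3\tau/4<2$ for $l<m$. Fix $\alpha\in(0,\theta/8]$ with $J^\alpha\le1+\tau/8$.

We next take an integer $R$ large in terms of these constants, in particular with $R\ge J$ and $R^{-\alpha}\le\alpha$. Last, we take $M$ large in terms of everything else and put $T=2M$. Asymptotic notation refers to $M\to\infty$ and is uniform over all times and signals.

Let $a_r\eqdef r^{-\alpha}$ for $1\le r\le R$ and $a_r\eqdef0$ for $r>R$. Put $b_r\eqdef a_{\min\{r,R\}}$ and $\Sigma_r\eqdef a_1+\dotsb+a_r$. Then $\Sigma_R\to\infty$ as $R\to\infty$, and
\begin{align}
	&0\le a_r-a_{r+1}\le\alpha,\qquad a_r\le b_r\le a_r+\alpha, \label{eq:a1}\\
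	&\Sigma_r\le\frac{rb_r}{1-\alpha},\qquad a_{r-n}\le b_r(1+\alpha n)\quad(0\le n<r). \label{eq:a2}
\end{align}
The first inequality in~\eqref{eq:a2} is a comparison with an integral. The second follows from $(r/(r-n))^\alpha\le(1+n)^\alpha\le1+\alpha n$.

\subsection{Signals}
\paragraph{The first $m-1$ axes.}
Each of them carries the constant signal $G\equiv c$ and the $T$ time shifts of the signal
\begin{align*}
	P(-r)=-a_r\quad(1\le r<M),\qquad P(0)=H,\qquad P(s)=-(c+\kappa)(-\eps)^{s-1}\quad(1\le s\le M).
\end{align*}
As $c+\kappa<H$, we have $P\ge-1$, and $P(s)<c$ except at time $0$. Also,
\begin{align}
	P(s+1)=P(s)-\sigma P(s)-\kappa\1_{s=0}\qquad(0\le s<M). \label{eq:Prec}
\end{align}
Summing, and using that $P(M)$ is exponentially small and $P(s)=0$ for $M<s<T-R$, we obtain
\begin{align}
	\sigma\sum_{s=0}^{n-1}P(s)=H-\kappa-P(n)+o(1)\ge4\delta+o(1)>0\qquad(1\le n<T-R). \label{eq:Psum}
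\end{align}
Hence $W\eqdef-\sigma T\bar P$ satisfies
\begin{align}
	\sigma(\Sigma_R-1)\le W\le\sigma\Sigma_R, \label{eq:W}
\end{align}
and $W>2\kappa$ for large $R$.

\paragraph{The last axis.}
It carries the $T$ time shifts of each of the signals $U$ and $Q_{l,r}$ below, all regarded as distinct indices. Each of these signals is a constant plus $v/\tau$ for a periodic sequence $v\ge0$, which we call its \emph{speed}. If $V$ is the sum of $v$ over a period, the signal contributes $V/T-v(s)$ to the increment in~\eqref{eq:path}.

The signal $U\eqdef c+v/\tau$ has speed
\begin{align*}
	v(0)=\kappa,\qquad v(s)=\frac{W-\kappa}{M-R-1}\quad(M\le s\le T-R-2),
\end{align*}
and zero at other times. Thus $V=W$, $U(0)=H$, and $c\le U(s)\le c+o(1)$ except at time $0$.

For $1\le l<m$ and $1\le r<M$, abbreviate $a=a_r$ and $b=b_r$. Define
\begin{align*}
	Q=Q_{l,r}\eqdef\delta-a+\frac{v-\eta_la}\tau,
\end{align*}
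with speed
\begin{align*}
	v(-r-j)&=(\eta_la-\theta j)_+ &&(1\le j\le J),\\
	v(-r+j)&=(\eta_l+\theta)\min\{b,a_{j+1}\}+\alpha\1_{j=0} &&(0\le j<R),
\end{align*}
and zero at other times.

\begin{lemma}\label{lem:Q}
	The signal $Q$ and its speed have the following properties.
	\begin{enumerate}[(a)]
		\item $v\le\eta_la+2\theta$, and so $-1-2/\tau\le Q\le2\delta-a$.
		\item In a period, $v$ increases on at most $J$ steps, by at most $3\theta$ on each. It never decreases by more than $\theta$ in one step.
		\item For $n\le R$, the $n$-th largest value of $v$ in a period is at most $(\sigma-\tau/2)a_n$.
		\item $(\eta_l+\theta/2)\Sigma_R\le V\le W$.
		\item $Q(t)-Q(t+n)\le\sum_{s=t}^{t+n-1}v(s)+\delta/8$ for all $t$ and all $n\ge0$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	Parts (a) and (b) follow from~\eqref{eq:a1}, $3\alpha\le\theta$ and $v(-r-J)=0$.

	For (c), the $n$-th largest value is at most $\eta_l+2\theta$ if $n\le J$, and at most $(\eta_l+\theta)a_{n-J+1}$ if $n>J$. In both cases it is at most $(\eta_l+2\theta)J^\alpha a_n\le(\sigma-\tau/2)a_n$.

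	For (d), we have $(\eta_l+\theta)Ra_R\le V\le(\eta_l+\theta)\Sigma_R+2J$. The lower bound follows from $Ra_R\ge(1-\alpha)\Sigma_R$. The upper bound follows for large $R$ from~\eqref{eq:W} and $\eta_l+\theta<\sigma$.

	For (e), let $\tilde v\eqdef\max\{v,\theta/\tau\}$. By (b), $\tilde v(s)-\tilde v(s+1)\le\tau v(s)$ for every $s$. Summing gives $v(t)-v(t+n)\le\tau\sum_{s=t}^{t+n-1}v(s)+\theta/\tau$. Divide by $\tau$ and use $\theta/\tau^2=\delta/8$.
\end{proof}

\subsection{Paths}
The family consists of the following paths and all their time shifts. For each path we show that it has the stated touches and is otherwise strictly below the signals of its cell.

\paragraph{1. A long path touching $P$ at times $0,\dotsc,M$ and $U$ at time $0$.}
Take the cell $(P,\dotsc,P,U)$ and $x(0)=H$. Since $V=W$, the means cancel and
\begin{align*}
	x(s+1)=x(s)-\sigma P(s)-v(s).
\end{align*}
By~\eqref{eq:Prec}, $x=P$ on $\{0,\dotsc,M\}$. The increment of $P-x$ at step $s$ is $P(s+1)+\eps P(s)+v(s)$.

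For $M\le s\le T-R-2$ this is positive, because $v(s)$ is of order $1/M$ and the other terms are zero or exponentially small. For $T-R-1\le s\le T-2$ it is negative, because $P(s+1)<0$, $P(s)\le0$ and $v(s)=0$. For $s=T-1$ it equals $H-\eps<0$. As $P-x$ vanishes at $M$ and at $T$, it is positive in between. Finally, $x\le P<c\le U$ except at time $0$.

\paragraph{2. A short path touching $G$ at time $M$.}
Take the cell $(G,\dotsc,G,U)$ and $x(M)=c$. The increments $W/T-v(s)$ are negative for $s=0$ and for $M\le s\le T-R-2$, and positive otherwise. So the only local maxima of $x$ are at $0$ and $M$, and $x(M)-x(0)=W/2-\kappa>0$. Hence $x<c\le U$ at all times other than $M$, while $x(M)=c<U(M)$.

\paragraph{3. Short paths touching the last axis.}
Let $B$ be $U$ or some $Q_{l,r}$, with speed $v$, and let $t$ be any time, excluding $t=0$ when $B=U$. Take the cell with $P(\cdot-t)$ on the first $m-1$ axes and $B$ on the last, and set $x(t)=B(t)$. The increments are
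\begin{align*}
	-\sigma P(s-t)-v(s)-\frac{W-V}T,\qquad\text{where}\quad0\le\frac{W-V}T=O(1/T).
\end{align*}
We have $B(t)\le c+2\delta<H=P(0)$. At this $t$, the inequality in Lemma~\ref{lem:Q}(e) also holds for $B=U$, because $U(t)\le c+o(1)$ and $U\ge c$.

For $1\le n<T-R$, \eqref{eq:Psum} and $H-\kappa\ge c+4\delta$ give
\begin{align*}
	x(t+n)\le B(t)-\sum_{s=t}^{t+n-1}v(s)+P(n)-c-4\delta+o(1).
\end{align*}
This is less than $P(n)$ because $B(t)\le c+2\delta$. It is less than $B(t+n)$ by Lemma~\ref{lem:Q}(e) and $P(n)<c$.

The remaining times are $t-n$ with $1\le n\le R$, where
\begin{align}
	x(t-n)=B(t)+\sum_{j=1}^nv(t-j)-\sigma\Sigma_n+o(1). \label{eq:back}
\end{align}
If $B=U$, this is at most $c+\kappa-\sigma+o(1)<-1$, which is below both $P$ and $U$.

Let $B=Q$. Bound the largest term of the sum in~\eqref{eq:back} by Lemma~\ref{lem:Q}(a) and the others by Lemma~\ref{lem:Q}(c). By~\eqref{eq:gain}, $(\eta_l-1)a\le\max\{0,\eps-\tau\}\le\eps-4\delta$, so
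\begin{align*}
	x(t-n)\le2\delta+(\eta_l-1)a+2\theta-\sigma+o(1)<-1\le P(-n).
\end{align*}
By Lemma~\ref{lem:Q}(b,c), together with $\Sigma_n\ge\frac12\min\{n,J\}$ and $3\theta/\tau<\tau/4$,
\begin{align*}
	x(t-n)-Q(t-n)\le\frac{3\theta}\tau\min\{n,J\}-\frac\tau2\Sigma_n+o(1)<0.
\end{align*}
Thus the path touches only $B$, and only at time $t$.

\paragraph{4. Short paths touching $P$ on axis $l$ at time $-r$.}
Let $l<m$, $1\le r<M$ and $t=-r$. Take the cell with $P$ on axis $l$, with $Q=Q_{l,r}$ on the last axis, and with $G$ on the others. Set $x(t)=P(t)=-a$, which is less than both $c$ and $Q(t)$. The increments are
\begin{align*}
	-\eta_lP(s)-v(s)+\nu,\qquad\text{where}\quad T\nu\eqdef V-\frac{\eta_lW}\sigma\in\Big[\frac\theta2\Sigma_R,\ W\Big]
\end{align*}
by Lemma~\ref{lem:Q}(d) and~\eqref{eq:W}. We split the other times into three ranges. In each range the bounds give $x<0$, so the path stays below $G$.

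\emph{Times $t+n$ with $1\le n\le R$.}
Let $n'\eqdef\min\{n,r\}$. By~\eqref{eq:Psum}, monotonicity of $a_r$ and~\eqref{eq:a2},
\begin{align*}
	-\sum_{s=t}^{t+n-1}P(s)\le a_r+\dotsb+a_{r-n'+1}\le\frac{n'b}{1-\alpha},\qquad\text{while}\qquad\sum_{s=t}^{t+n-1}v(s)\ge\alpha+n'(\eta_l+\theta)b.
\end{align*}
Since $\eta_l/(1-\alpha)\le\eta_l+\theta/2$ and $a+\alpha\ge b\ge a_R$,
\begin{align*}
	x(t+n)\le-b(1+\theta n'/2)+o(1)<-b(1+\alpha n').
\end{align*}
By~\eqref{eq:a2}, the right side is at most $-a_{r-n}=P(t+n)$ if $n<r$, and at most $-1\le P(t+n)$ if $n\ge r$.

It remains to compare with $Q$. If $n<r$, then $v(t+n)\ge\eta_la$, so $Q(t+n)\ge\delta-a>x(t+n)$. If $n\ge r$, put $s=t+n\ge0$. We have $x(0)<-a$ by the last display, and $Q(0)\ge\delta-a-\theta/\tau$ by $v(-1)\ge\eta_la$ and Lemma~\ref{lem:Q}(b). Then~\eqref{eq:Psum} and Lemma~\ref{lem:Q}(e) give
\begin{align*}
	x(s)\le-a-\sum_{j=0}^{s-1}v(j)+o(1)\le Q(s)-\frac{3\delta}4+o(1).
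\end{align*}

\emph{Times $t+n$ with $R<n\le3T/4$.}
Over these $n$ steps, the sum of $-P$ is at most $\Sigma_R+1/(1-\eps)$. The sum of $v$ is at least $V-2J\ge T\nu+\eta_l(\Sigma_R-1)-2J$. Therefore
\begin{align*}
	x(t+n)\le\frac2{1-\eps}+2+2J-\frac{T\nu}4\le\frac2{1-\eps}+2+2J-\frac\theta8\Sigma_R.
\end{align*}
For large $R$ this is less than $-1-2/\tau$, which is a lower bound for every signal.

\emph{Times $t-n$ with $1\le n<T/4$.}
Here $t-n>-3T/4$. So $P(t-j)=-a_{r+j}$ for $j\le n$, up to errors whose absolute values sum to $O(\eps^{T/4})=o(\nu)$. Hence
\begin{align*}
	x(t-n)\le-a-\sum_{j=1}^n\Big(\eta_la_{r+j}-(\eta_la-\theta j)_+\Big)-\frac\nu2.
\end{align*}
By~\eqref{eq:a1}, $\eta_la_{r+j}\ge(\eta_la-\theta j/2)_+$, so every summand is nonnegative. Thus $x(t-n)\le-a-\nu/2<P(t-n)$.

Let $n_0\eqdef\min\{n,\lfloor\eta_la/\theta\rfloor\}$. For $j\le n_0$ the $j$-th summand is at least $\theta j/2$, while $Q(t-n)\ge\delta-a-\theta(n_0+1)/\tau$. Consequently,
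\begin{align*}
	Q(t-n)-x(t-n)\ge\delta-\frac{\theta(n_0+1)}\tau+\frac{\theta n_0^2}4\ge\delta-\frac\theta\tau-\frac\theta{\tau^2}>0.
\end{align*}

\paragraph{Counting the touches.}
On an axis $l<m$, the signal $P$ is touched at times $0,\dotsc,M$ by path~1, and at each time $-r$ with $1\le r<M$ by one path of type~4. The signal $G$ is touched at each time by one shift of path~2. On the last axis, $U$ is touched at time $0$ by path~1, and every other pair of a signal and a time is touched by one path of type~3. The same holds for the shifted signals, and there are no other touches. This proves Lemma~\ref{lem:design}. \qed

\end{document}
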